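# On the similarity between EVM and GMM ranking vectors: a proof by a single identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method and the geometric mean method may assign different priorities to the same pairwise comparison matrix. Kułakowski, Mazurek and Strada proved that, for a complete matrix, the compatibility indices of the two priority vectors lie between $\kappa^2$ and $\kappa^{-2}$, where $\kappa=1-KI$ and $KI$ is Koczkodaj's inconsistency index. Their proof estimates each method separately. We derive the full theorem from one identity: under a suitable scaling, the quotient of the two priorities of an alternative is a mean of triad ratios. The same identity lowers the bound $\kappa^{-2}$ to $\left(\frac{\kappa+\kappa^{-1}}{2}\right)^2$, so that the difference between the methods is $O(KI^2)$ as $KI\to0$, uniformly in the size of the matrix.

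**Keywords:** pairwise comparisons, AHP, eigenvalue method, geometric mean method, Koczkodaj's index, compatibility index

## 1. Introduction

Numerical scales were being built from comparisons of pairs long before decision analysis took up the idea, for instance in the psychometric work of *Thurstone* [11]. Today the technique is best known through the Analytic Hierarchy Process (AHP) of *Saaty* [9], where priorities are computed by the eigenvalue method (EVM). Its main competitor is the geometric mean method (GMM), advocated by *Crawford* and *Williams* [2]. In simulations, *Herman* and *Koczkodaj* [3] found little difference between the two on nearly consistent data. *Tran* [12] obtained the GMM vector as a limit of rescaled eigenvectors, which shows that the methods agree to first order. An explicit estimate, valid at every level of inconsistency, was given by *Kułakowski*, *Mazurek* and *Strada* [7, Theorem 17]. It was later applied to the order of the alternatives [8].

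The proof in [7], the only one we know of, is elementary. It bounds the ratio of two GMM priorities in terms of the corresponding matrix entry, does the same for two EVM priorities, and multiplies the two estimates so that the entry cancels. The EVM estimate goes back to *Kułakowski* [6, Lemma 1]. Our observation is that the GMM estimate and the multiplication can both be dropped. The quantities that occur in the EVM estimate have, as their geometric mean, exactly the quotient of the GMM and EVM priorities. The argument thus reduces to one displayed line, identity (4) below, and uses no result from [6] or [7]. The identity also leads quickly to a sharper bound, which the authors of [7] asked for after their experiments.

Section 2 fixes the notation. The new proof is in Section 3.1, and the sharper bound, which the proof does not need, is in Section 3.2. Section 4 tests both bounds on two families of matrices, and Section 5 sums up.

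## 2. Preliminaries

### 2.1. PC matrices and their priority vectors

**Definition 1.** A *pairwise comparison (PC) matrix* is a matrix $C=[c_{ij}]$ of order $n\ge3$ with positive entries and $c_{ii}=1$. It is *reciprocal* if $c_{ij}c_{ji}=1$ for all $i,j$.

The EVM vector $w$ is the positive eigenvector of $C$, which is unique up to scale by the Perron–Frobenius theorem. The GMM vector $g$ consists of the geometric means of the rows. Thus

$$
\sum_{l=1}^n c_{il}w_l=\lambda w_i,\qquad g_i=\prod_{k=1}^n c_{ik}^{1/n}. \tag{1}
$$

Either vector may be multiplied by a positive constant without changing the ranking.

### 2.2. Triads and inconsistency

**Definition 2** (*Koczkodaj* [5])**.** In terms of the *triad ratios* $t_{ikl}=c_{ik}c_{kl}/c_{il}$, the inconsistency index of $C$ is

$$
KI=\max_{i,k,l}\,\min\left\{|1-t_{ikl}|,\ |1-t_{ikl}^{-1}|\right\}.
$$

The inner minimum equals $1-\min\{t_{ikl},t_{ikl}^{-1}\}$. Hence $\kappa=1-KI\in(0,1]$ is the smallest of the triad ratios and their inverses, and

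$$
\kappa\le\frac{c_{ik}c_{kl}}{c_{il}}\le\frac1\kappa\qquad\text{for all } i,k,l. \tag{2}
$$

The index is usually applied to reciprocal matrices, but none of the proofs in Section 3 requires reciprocity.

### 2.3. Comparing two rankings

The following indices were adapted in [7] from *Saaty's* compatibility index for matrices [10].

**Definition 3.** For positive vectors $w$ and $g$ put $\beta_{ij}=\dfrac{w_i}{w_j}\cdot\dfrac{g_j}{g_i}$. Their *compatibility indices* are

$$
\mathit{comp}=\frac1{n^2}\sum_{i,j}\beta_{ij},\qquad \mathit{compmax}=\max_{i,j}\beta_{ij},
$$

$$
\underline{\mathit{comp}}=\frac{2}{n(n-1)}\sum_{i<j}\min\{\beta_{ij},\beta_{ji}\},\qquad
\overline{\mathit{comp}}=\frac{2}{n(n-1)}\sum_{i<j}\max\{\beta_{ij},\beta_{ji}\}.
$$

They do not depend on the scaling of $w$ or $g$. For vectors $u,v$ whose entries sum to $1$ we also use the *Manhattan* distance $MD=\sum_i|u_i-v_i|$ and the *Chebyshev* distance $ChD=\max_i|u_i-v_i|$.

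## 3. Why are EVM and GMM close?

### 3.1. Compatibility of the two vectors

**Theorem 4** (*Kułakowski, Mazurek, Strada* [7, Theorem 17])**.** *For every PC matrix, the EVM and GMM vectors satisfy*

$$
\kappa^2\le\underline{\mathit{comp}}\le\mathit{comp}\le\overline{\mathit{comp}}\le\mathit{compmax}\le\frac1{\kappa^2}, \tag{3}
$$

*where $\kappa=1-KI$.*

*Proof.* Scale $w$ so that $w_1\cdots w_n=1$. By (1),

$$
\frac{g_i}{w_i}
=\prod_{k=1}^n\left(\frac{c_{ik}w_k}{w_i}\right)^{1/n}
=\prod_{k=1}^n\left(\frac{\sum_l c_{ik}c_{kl}\,w_l}{\sum_l c_{il}\,w_l}\right)^{1/n}. \tag{4}
$$

By (2), applied term by term, each fraction on the right lies in $[\kappa,\kappa^{-1}]$. So does their geometric mean $g_i/w_i$. Therefore $\beta_{ij}=(g_j/w_j)/(g_i/w_i)$ lies in $[\kappa^2,\kappa^{-2}]$.

The rest holds for any two positive vectors. Each index lies between the smallest and the largest $\beta_{ij}$. Since $\beta_{ij}\beta_{ji}=1$, we have $\underline{\mathit{comp}}\le1\le\overline{\mathit{comp}}$, and $\mathit{comp}=\frac1n+\frac{n-1}{2n}\left(\underline{\mathit{comp}}+\overline{\mathit{comp}}\right)$ is a weighted average of these three numbers. $\square$

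**Remark 5.** The $k$-th fraction in (4) is the average of the triad ratios $t_{ik1},\dots,t_{ikn}$ with weights $c_{il}w_l$. So $g_i/w_i$ is a mean of triad ratios, and it cannot be farther from $1$, as a ratio, than the worst triad. The proof also gives the estimate $\kappa\le g_i/w_i\le\kappa^{-1}$ for each single alternative, under the scaling $w_1\cdots w_n=1$.

### 3.2. A sharper bound and the distance between the vectors

So far we have used only the range of the fractions in (4). Their sum over $k$ is also known, and it does not depend on $i$. This improves the theorem.

**Theorem 6.** *For every PC matrix, the EVM and GMM vectors satisfy $\sigma^{-2}\le\beta_{ij}\le\sigma^2$ for all $i,j$, where*

$$
\sigma=\frac{\kappa+\kappa^{-1}}2=1+\frac{KI^2}{2(1-KI)}.
$$

*Consequently, (3) holds with $\sigma^{-2}$ and $\sigma^2$ in place of $\kappa^2$ and $\kappa^{-2}$.*

*Proof.* Keep the scaling $w_1\cdots w_n=1$, and let $e_{ik}=c_{ik}w_k/w_i\in[\kappa,\kappa^{-1}]$ be the fractions in (4). By (1), every row of $[e_{ik}]$ has the sum $\lambda$. The inequality of arithmetic and geometric means therefore gives

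$$
\frac{g_j}{w_j}\le\frac1n\sum_k e_{jk}=\frac1n\sum_k e_{ik},\qquad \frac{w_i}{g_i}\le\frac1n\sum_k e_{ik}^{-1}.
$$

Since $x+x^{-1}\le2\sigma$ for $x\in[\kappa,\kappa^{-1}]$, we obtain

$$
\sqrt{\beta_{ij}}\le\frac12\left(\frac{g_j}{w_j}+\frac{w_i}{g_i}\right)\le\frac1{2n}\sum_k\left(e_{ik}+e_{ik}^{-1}\right)\le\sigma .
$$

Exchanging $i$ and $j$ gives the lower bound. The indices are then ordered as in the proof of Theorem 4. $\square$

The last display is a standard way of proving the inequality of *Kantorovich* [4]. As $\sigma<\kappa^{-1}$ whenever $KI>0$, the new bound is strictly better for every inconsistent matrix.

To pass to distances we use the known comparison between total variation and Hilbert's projective metric (see *Cohen* and *Fausti* [1, Theorem 5.1]). We include its proof.

**Corollary 7.** *Let $u$ and $v$ be the EVM and GMM vectors of a PC matrix, each scaled to have sum $1$. Then $\sigma^{-2}\le u_i/v_i\le\sigma^2$ for all $i$, and*

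$$
2\,ChD\le MD\le2\left(\frac{KI}{2-KI}\right)^2. \tag{5}
$$

*Proof.* Theorem 6 says that $u_iv_j\le\sigma^2u_jv_i$. Summing over $j$, or over $i$, proves the first claim.

For (5), assume $u\ne v$. Let $P=\{i:u_i>v_i\}$, $p=\sum_{i\in P}u_i$ and $q=\sum_{i\in P}v_i$. The positive and the negative parts of $u-v$ both have the sum $p-q$, so $MD=2(p-q)$ and $ChD\le p-q$. Put $y=\sqrt{p(1-q)}$ and $z=\sqrt{q(1-p)}$, so that $y>z>0$. Summing $u_iv_j\le\sigma^2u_jv_i$ over $i\in P$ and $j\notin P$ gives $y\le\sigma z$. The Cauchy–Schwarz inequality gives $y+z\le1$. Hence

$$
p-q=y^2-z^2\le\frac{y-z}{y+z}\le\frac{\sigma-1}{\sigma+1}=\left(\frac{1-\kappa}{1+\kappa}\right)^2=\left(\frac{KI}{2-KI}\right)^2.\qquad\square
$$

The right side of (5) is at most $2(1-\kappa)\le\kappa^{-2}-1$. Thus the corollary contains the distance bounds of [7, Theorem 19, Corollaries 20 and 21], as well as the form $MD\le\kappa^{-2}-1$ used in [8]. For $KI=1/3$, the bound on $\mathit{compmax}$ drops from $2.25$ to $169/144\approx1.17$, and the bound on $MD$ drops from $1.25$ to $0.08$.

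## 4. Examples

### 4.1. Small inconsistency

The order $KI^2$ in Theorem 6 and Corollary 7 is attained already for four alternatives.

**Example 8.** For $t>1$ consider the reciprocal matrix

$$
C=\begin{bmatrix}1&t&1/t&1\\ 1/t&1&t&1\\ t&1/t&1&1\\ 1&1&1&1\end{bmatrix}.
$$

Here $\kappa=t^{-3}$ and $g=(1,1,1,1)^T$. With $s=t+1/t$, the EVM vector is $(x,x,x,1)^T$, where $x$ is the positive root of $3x^2-sx-1=0$. Since $s\ge2$ and $KI\le3(1-1/t)$,

$$
\mathit{compmax}=x=\frac{s+\sqrt{s^2+12}}6\ge1+\frac{s-2}{6}=1+\frac{(t-1)^2}{6t}\ge1+\frac{KI^2}{54}.
$$

After both vectors are scaled to have sum $1$, we get $MD=\frac{3(x-1)}{2(3x+1)}$. So both $\mathit{compmax}-1$ and $MD$ are of exact order $KI^2$ as $t\to1$.

**Remark 9.** The upper left $3\times3$ block of this matrix is inconsistent, yet both methods give it the uniform vector. Hence the lower bound in (3) does not force the two vectors to differ, contrary to a comment that follows the theorem in the arXiv version of [7].

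### 4.2. Large inconsistency

The exponent $2$ in (3) cannot be replaced by a smaller one valid for all $n$, even at the price of a factor depending on $n$.

**Example 10.** Let $m\ge3$ and $t>1$. Define a matrix of order $m$ by $c_{ii}=1$ and, for $i\ne j$, by $c_{ij}=t^{m-2d}$, where $d\in\{1,\dots,m-1\}$ and $d\equiv j-i\pmod m$. This matrix is reciprocal, and each row has product $1$. Around a triangle of distinct indices the three values of $d$ add up to $m$ or $2m$, so the triad ratio is $t^{\pm m}$.

Enlarge the matrix to order $n=m^2$ by adding $n-m$ copies of alternative $2$, all tied with it and with one another. The new matrix still has $\kappa=t^{-m}$, and its largest entry is $\tau=t^{m-2}$. Since $c_{12}=\tau$ and $c_{32}=\tau^{-1}$, we have $g_1/g_3=\tau^{2(n-m)/n}$.

Equation (1) at a largest coordinate of $w$ gives $\lambda\le n\tau$. It also gives $\lambda w_i\ge\tau w_{i+1}$ for $i=1,\dots,m$, with indices taken modulo $m$. Thus $w_i\ge w_{i+1}/n$, and going round the cycle from $3$ to $1$ yields $w_3/w_1\ge n^{2-m}$. Therefore

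$$
\mathit{compmax}\ge\beta_{31}\ge n^{2-m}\,\kappa^{-2(1-2/m)(1-1/m)}.
$$

Given $\alpha<2$, fix $m$ with $2(1-2/m)(1-1/m)>\alpha$. Then $\kappa^{\alpha}\,\mathit{compmax}\to\infty$ as $t\to\infty$.

## 5. Summary

We have proved the theorem of Kułakowski, Mazurek and Strada in full from identity (4), which expresses the quotient of the GMM and EVM priorities as a mean of triad ratios. No separate estimate for GMM is needed.

Combined with the inequality of arithmetic and geometric means, the identity also gives bounds that are quadratic in Koczkodaj's index near consistency and independent of the number of alternatives (Theorem 6 and Corollary 7). The examples show that the bound on $\mathit{compmax}$ has the right exponent for small inconsistency and, taken over all orders $n$, for large inconsistency. We have not determined the best bound for given $n$ and $KI$.

## Literature

[1] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

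[2] G. Crawford and C. Williams. A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology*, 29:387–405, 1985.

[3] M. W. Herman and W. W. Koczkodaj. A Monte Carlo study of pairwise comparison. *Information Processing Letters*, 57(1):25–29, 1996.

[4] L. V. Kantorovich. Functional analysis and applied mathematics (in Russian). *Uspekhi Matematicheskikh Nauk*, 3(6):89–185, 1948.

[5] W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling*, 18(7):79–84, 1993.

[6] K. Kułakowski. On the properties of the priority deriving procedure in the pairwise comparisons method. *Fundamenta Informaticae*, 139(4):403–419, 2015. Numbering as in arXiv:1401.8219.

[7] K. Kułakowski, J. Mazurek and M. Strada. On the similarity between ranking vectors in the pairwise comparison method. *Journal of the Operational Research Society*, published online 2021. Numbering as in arXiv:2010.04778 (October 2020).

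[8] J. Mazurek, K. Kułakowski, S. Ernst and M. Strada. Some notes on the similarity of priority vectors derived by the eigenvalue method and the geometric mean method. arXiv:2203.06221, 2022.

[9] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology*, 15(3):234–281, 1977.

[10] T. L. Saaty. Relative measurement and its generalization in decision making. *RACSAM*, 102(2):251–318, 2008.

[11] L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 34(4):273–286, 1927.

[12] N. M. Tran. HodgeRank is the limit of Perron Rank. arXiv:1201.4632, 2012.
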